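# How Many $p$-norms Does Max-Convolution Need? An Elliptic Law for Norm Methods at Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical max-convolution estimates a maximum from $p$-norms, each of which costs one FFT convolution. We ask where a budget of $\ell$ norms should be spent, and what accuracy the best choice buys. We consider algorithms that see two length-$k$ inputs only through convolutions of their real powers, computed to absolute error $\tau$, and that must estimate the logarithm of every output above a fixed floor. With $D=\log(k/\tau)$, we show that a given accuracy is attainable when $\log k$ is smaller than a certain arc of an ellipse, and unattainable when it is larger, up to an additive $O(\log D)$. The optimal exponents fill the segment between a focus and a vertex of that ellipse. The algorithm is explicit and non-adaptive, while the lower bound holds for adaptive randomized algorithms that use all output indices jointly. When $\log D=o(\log k)$, this determines the optimal error together with its leading constant. In particular, $o(\log k)$ norms are asymptotically no better than one. We also give a counterexample to the length-independent error bound conjectured by Pfeuffer and Serang.

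## 1 Introduction

Max-convolution is the basic step of max-product inference on sums of discrete random variables, including Viterbi decoding with a Toeplitz transition matrix. For nonnegative vectors $L$ and $R$ of length $k$, each scaled to have maximum $1$, it is the vector
$$M[m]=\max_i u^{(m)}[i],\qquad u^{(m)}[i]=L[i]\,R[m-i].$$

There are two groups of methods. The first works directly with the entries of $L$ and $R$. It includes the slightly subquadratic algorithm of Bremner et al. (2006), the truly subquadratic algorithm of Alman and Vassilevska Williams (2026), and approximation by rounding followed by integer convolution. The second group, introduced by Serang (2015a), rests on the identity
$$\|u^{(m)}\|_p^p=(L^p*R^p)[m],$$
by which one FFT convolution gives the $p$-norms of all the $u^{(m)}$. A $p$-norm overestimates the maximum by a factor of up to $k^{1/p}$. On the other hand, when $p$ is large the convolution falls below the error $\tau$ of the FFT.

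Pfeuffer and Serang (2016) balance these effects by trying $p=1,2,4,\dots$ and keeping the largest stable exponent at each index. They also combine four evenly spaced exponents by a null space projection, conjecture that its error is bounded independently of $k$, and raise the general problem of combining a few norms. Serang (2015b) develops this approach further. Brysiewicz, Hauenstein and Hills (2023) bound the error of related estimators as the exponent grows.

These works start from a chosen pattern of exponents. Here we ask a question that does not appear to have been considered: *given $\ell$ convolutions of precision $\tau$, which exponents are best, and how accurate is the best possible method?*

**The model.** A *query* at a real exponent $p\ge1$ returns a vector $Z_p$ with
$$|Z_p[m]-(L^p*R^p)[m]|\le\tau\quad\text{for all }m,$$
where $0<\tau<1$ and an adversary chooses the errors. A *norm method* knows $k$ and $\tau$ and sees $L,R$ only through queries. Fix a floor $\rho\in(0,1)$, and define the *depth* of index $m$ by
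$$d[m]=\min\{1,\ \log M[m]/\log\rho\}\in[0,1].$$
A method has *resolution* $\varepsilon$ if it estimates every $d[m]$ with error less than $\varepsilon/2$. It then recovers every $M[m]\ge\rho$ within a factor $\rho^{-\varepsilon/2}$. Logarithms are natural unless marked otherwise. We write
$$D=\log(k/\tau),\qquad \theta=\frac{\log k}{D}.$$

**The ellipse.** Take an ellipse with vertices $(\pm\beta,0)$ and foci $(\pm\alpha,0)$. Its element of arc length at abscissa $\beta t$ is $w(t)\,dt$, where
$$w(t)=\sqrt{\frac{\beta^2-\alpha^2t^2}{1-t^2}}.$$
There is exactly one pair $0\le\alpha<\beta$ with
$$\int_0^1w(t)\,dt=D,\qquad \frac1\pi\int_\alpha^\beta\sqrt{\frac{\beta^2-q^2}{q^2-\alpha^2}}\,dq=\ell \tag{1}$$
(Section 2.1). Thus $D$ is a quarter of the perimeter, and $\ell/D$ sets the eccentricity. An unlimited budget, $\ell=\infty$, gives a circle. Let
$$\Lambda(\varepsilon)=\int_{1-\varepsilon}^1w(t)\,dt$$
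be the length of the arc from the vertex to the point with abscissa $(1-\varepsilon)\beta$.

**Theorem 1.** *For each $\rho\in(0,1)$ there is a constant $C$ such that the following holds whenever $k\ge2$, $D\ge C$, $\ell\in\{1,2,\dots,\infty\}$ and $0<\varepsilon<1$.*

*(a) If $\log k\le\Lambda(\varepsilon)-C\log D$, then a deterministic, non-adaptive norm method has resolution $\varepsilon$. It makes $n\le\ell$ queries, and $n=O(D\log D)$. Given its exponents and weights, it uses $O(nk\log(kD))$ operations on real numbers.*

*(b) If $\log k\ge\Lambda(\varepsilon)+C\log D$, then no norm method with at most $\ell$ queries has resolution $\varepsilon$. Even an adaptive randomized method cannot distinguish $d[m]=1-\varepsilon$ from $d[m]=1$, at a certain fixed index $m$, with success probability $2/3$.*

**Corollary 2.** *Fix $\rho$, and let $k\to\infty$ with $\log D=o(\log k)$. The optimal resolution of a norm method with $\ell$ queries is $(1+o(1))\varepsilon_0$, where $\Lambda(\varepsilon_0)=\log k$. In particular:*

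| Budget | Optimal resolution, up to a factor $1+o(1)$ |
|---|---|
| $1\le \ell=o(\log k)$ | $\theta$ |
| $\log k=o(\ell)$ and $\ell=o(D)$ | $(\log k)^2/(8\ell D)$ |
| $\ell/D\to\infty$ | $1-\cos(\pi\theta/2)$ |

The first row is what the bound $k^{1/p}$ already gives for one well-chosen norm. So no way of combining a bounded number of norms improves the worst case to leading order. Gains begin at about $\log k$ norms and level off at about $D$ norms, and for small $\theta$ the limiting error is about $\pi^2\theta^2/8$.

Two lines of work outside max-convolution come closest. For the Lanczos method, which uses exact and evenly spaced moments, Chebyshev polynomials give errors of order $(\log k/\ell)^2$ (Kuczyński and Woźniakowski, 1992). This already suggests a quadratic gain from many norms. For a Laplace transform known approximately on a whole interval, Brown and Grabovsky (2024) find the sharp extrapolation exponent $\frac2\pi\arcsin(1/x)$. The last row of the table comes from the same harmonic measure. Neither result optimizes over a limited number of sampling points, and that optimization is what turns the circle into an ellipse.

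Several of our tools are classical. The weights are a variant of Newman's (1976) Müntz polynomial. The logarithmic kernel with a linear external field is the one of Lax and Levermore (1983). The selection of exponents in the lower bound follows the idea of weighted Fekete points (Saff and Totik, 1997).

## 2 Methods

We first place the exponents, then choose weights for them, and finally assemble the algorithm.

### 2.1 Conventions

Put $b=\log(1/\rho)$. Replace $L,R$ by $L^{1/b},R^{1/b}$ and each exponent $p$ by $bp$. From now on, therefore, $\rho=1/e$ and the admissible exponents are $p\ge b$. Writing $u^{(m)}[i]=e^{-x_i}$ with $x_i\in[0,\infty]$, we have
$$(L^p*R^p)[m]=\sum_ie^{-px_i},\qquad d[m]=\min\{1,\min_i x_i\},$$
and the sum has at most $k$ terms. Implied constants depend only on $b$, and $D$ is large in terms of $b$. We abbreviate $a=1-\varepsilon$ and $\Lambda=\Lambda(\varepsilon)$.

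Let $\kappa=\alpha/\beta$ and $\kappa'=\sqrt{1-\kappa^2}$. Substituting $q^2=\beta^2(1-\kappa'^2\sin^2\phi)$ expresses (1) through complete elliptic integrals:
$$D=\beta\,\mathbf E(\kappa),\qquad \ell=\frac\beta\pi\int_0^{\pi/2}\frac{\kappa'^2\sin^2\phi\,d\phi}{\sqrt{1-\kappa'^2\sin^2\phi}}=\frac\beta\pi\big(\mathbf K(\kappa')-\mathbf E(\kappa')\big).\tag{2}$$
By Legendre's relation, the derivative of $\ell/D$ with respect to $\kappa$ is $-1/(2\kappa\mathbf E(\kappa)^2)$. Hence $\ell/D$ decreases from $\infty$ to $0$, and (1) has a unique solution. It satisfies $2D/\pi\le\beta\le D$.

The ratio of $w(t)$ to $(1-t^2)^{-1/2}$ is nonincreasing in $t$. For fixed $D$ and $\varepsilon$, the value of $\Lambda$ at any finite $\ell$ is therefore at most its value at $\ell=\infty$. It also converges to that value as $\ell\to\infty$. We work with finite $\ell$, so that $\alpha>0$, and use these two facts to treat $\ell=\infty$.

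### 2.2 Placement of the Exponents

For $p,q\ge0$, not both zero, define
$$g(p,q)=\log\left|\frac{p+q}{p-q}\right|\ge0,\qquad U^\sigma(p)=\int g(p,q)\,d\sigma(q).$$
For a finite set $S$ we write $U^S(p)=\sum_{q\in S}g(p,q)$. As a function of $p$, the kernel vanishes at $0$, increases on $[0,q)$, decreases on $(q,\infty)$, and is convex on each of these intervals.

We compute potentials by the following rule. Suppose $f$ is analytic off a compact interval in $(0,\infty)$, is real on the rest of the real axis, vanishes at infinity, and has continuous boundary values apart from inverse square root singularities at the endpoints. Since $\partial_pg=2q/(q^2-p^2)$, Cauchy's formula and the Plemelj relations give
$$d\sigma(q)=\tfrac1\pi\operatorname{Im}f(q^2+i0)\,dq\quad\Longrightarrow\quad U^\sigma(p)=\int_0^p\operatorname{Re}f(q^2+i0)\,dq.\tag{3}$$

From now on $\sigma$ denotes the measure
$$d\sigma(q)=\frac1\pi\sqrt{\frac{\beta^2-q^2}{q^2-\alpha^2}}\,dq\quad\text{on }[\alpha,\beta].$$
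By (1) its mass is $\ell$. It will be the density of our exponents.

**Lemma 3.** *We have $U^\sigma(p)=D-p$ on $[\alpha,\beta]$, and $U^\sigma(p)\ge D-p$ for $p\ge\beta$. For every $\varepsilon\in(0,1)$,*
$$\min_{s>\beta}\big(s\varepsilon+U^\sigma(s)\big)=\Lambda(\varepsilon).$$
*The minimum is attained at $s_*=w(a)$, and $as_*\ge D-\Lambda$.*

*Proof.* Apply (3) to $f(\zeta)=\sqrt{(\zeta-\beta^2)/(\zeta-\alpha^2)}-1$. The derivative of $U^\sigma(p)+p$ is $0$ on $(\alpha,\beta)$, and it is $\sqrt{(p^2-\beta^2)/(p^2-\alpha^2)}$ elsewhere. Substituting $p=\alpha t$ shows that its integral over $[0,\alpha]$ is $D$. This proves the first two claims.

On $(\beta,\infty)$ this derivative is the inverse function $w^{-1}$, which increases from $0$ to $1$. Therefore
$$s\varepsilon+U^\sigma(s)=D-as+\int_\beta^sw^{-1}(p)\,dp.$$
The minimum is at $s=w(a)$ and equals $D-\int_0^aw=\Lambda$. Finally $aw(a)\ge\int_0^aw$, because $w$ is increasing. ∎

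### 2.3 Weights for a Given Set of Exponents

Let $S=\{p_1,\dots,p_n\}\subset(0,\infty)$ and $\Sigma=\sum_jp_j$. Let $\mu_S$ be the convolution of the $n$ positive measures $\delta_0+2p_je^{p_jt}\,dt$ on $[0,\infty)$. Its Laplace transform is
$$Q_S(z)=\prod_j\frac{z+p_j}{z-p_j}\qquad(\operatorname{Re}z>\max S),$$
so $Q_S(s)=e^{U^S(s)}$ for real $s>\max S$. By partial fractions, $\mu_S=\delta_0+F(t)\,dt$ on $[0,\infty)$, where
$$F(t)=\sum_jc_je^{p_jt},\qquad c_j=2p_j\prod_{i\ne j}\frac{p_j+p_i}{p_j-p_i}.\tag{4}$$
Formula (4) defines $F$ on the whole real line. The next lemma says that $F$ is small to the left of $0$ and rises steeply to the right.

**Lemma 4.** *We have $|F(t)|\le4\Sigma$ for $t\le0$, and $F(t)\ge0$ for $t\ge0$. If $0<\varepsilon\le1$ and $t\ge\varepsilon$, then*
$$F(t)\ge\frac{\max S}{e(2\Sigma+1)}\ \inf_{s>\max S}e^{s\varepsilon+U^S(s)}.$$

*Proof.* We have $F(t)=\frac1{2\pi i}\oint e^{zt}Q_S(z)\,dz$ around the half-disc $\{\operatorname{Re}z>0,\ |z|<2\Sigma\}$. On the diameter, $|Q_S|=1$. On the arc, $|Q_S|\le3$, because $\log\frac{1+x}{1-x}\le2x\log3$ for $0\le x\le\frac12$. For $t\le0$ this gives $|F(t)|\le(4\Sigma+6\pi\Sigma)/2\pi\le4\Sigma$. For $t\ge0$, nonnegativity follows from $\mu_S\ge0$.

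Let $\Phi(t)=\mu_S[0,t]$ and $\varphi=\Phi'/\Phi$. We claim that $\varphi$ is nonincreasing. This is a case of the convolution theorem of Barlow, Marshall and Proschan (1963), but a direct induction is short. For the empty set, $\Phi=1$. Adding an exponent $p$ replaces $\Phi$ by $\Phi+2pJ$, where
$$J(t)=\int_0^te^{pr}\Phi(t-r)\,dr,\qquad J'=pJ+\Phi.$$
The new logarithmic derivative is
$$p+\frac{\varphi+p}{1+2pJ/\Phi}.$$
Log-concavity of $\Phi$ makes $\Phi(t-r)/\Phi(t)$ nondecreasing in $t$. Hence $J/\Phi$ is nondecreasing, and the claim follows. Any exponent can be added last, so the same formula gives $\varphi\ge\max S$. Also $\varphi\le\varphi(0)=2\Sigma$.

Take $s=\varphi(\varepsilon)+1$. By log-concavity, $\Phi(t)\le\Phi(\varepsilon)e^{(s-1)(t-\varepsilon)}$ for all $t\ge0$. Thus
$$e^{U^S(s)}=s\int_0^\infty e^{-st}\Phi(t)\,dt\le s\,\Phi(\varepsilon)e^{-(s-1)\varepsilon}.$$
For $t\ge\varepsilon$ we have $F(t)=\varphi(t)\Phi(t)\ge\Phi(\varepsilon)\max S$, which completes the proof. ∎

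### 2.4 The Elliptic Method

The algorithm queries the quantiles of $\sigma$. At each index it then locates the depth by sliding $F$ along $[0,1]$.

> **Algorithm 1. Max-convolution from at most $\ell$ norms.** The parameters are $k,\tau,\ell,\varepsilon$. The return value estimates the depth of each index.
>
> 1. Choose $\beta=p_1>p_2>\dots>p_{\ell+1}=\alpha$ with $\sigma[p_{j+1},p_j]=1$.
> 2. Let $S=\{p_1,\dots,p_n\}$ consist of those $p_j$ with $j\le\ell$ and $p_j\ge b$. Compute $\Sigma$ and the weights (4). Set $\varepsilon'=\varepsilon-2D^{-2}$.
> 3. Query $Z_p$ for every $p\in S$.
> 4. For each index $m$, start with $(y_-,y_+)=(0,1)$ and repeat $\lceil2\log_2D\rceil$ times:
>    - Set $y=(y_-+y_+)/2$ and $\Theta(y)=\sum_jc_je^{p_jy}Z_{p_j}[m]$.
>    - If $\Theta(y)>6\Sigma k$, set $y_+=y$. Otherwise set $y_-=y$.
> 5. Return $(y_--\varepsilon'+y_+)/2$ for index $m$.

## 3 Results

We first analyze Algorithm 1. We then prove the matching lower bound, evaluate the law for different budgets, and examine the null space projection.

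### 3.1 Error and Runtime Analysis of the Elliptic Method

This section proves Theorem 1(a). If $\ell=\infty$, we first replace it by a finite budget large enough to lower $\Lambda$ by at most $1$.

**Runtime.** The density of $\sigma$ is at most $\beta/(\pi\sqrt{q^2-\alpha^2})$. Hence
$$n\le1+\sigma[b,\beta]\le1+\frac\beta\pi\log\frac{2\beta}b=O(D\log D),$$
and so $\Sigma\le D^3$. The queries take $O(nk\log k)$ operations, and the bisections take $O(nk\log D)$.

**Error from the FFT.** The function $g(p_j,\cdot)$ decreases away from $p_j$. For $i\ne j$, the value $g(p_j,p_i)$ is therefore at most the $\sigma$-integral of $g(p_j,\cdot)$ over the quantile interval adjacent to $p_i$ on the side facing $p_j$. These intervals do not overlap, so
$$U^{S\setminus\{p_j\}}(p_j)\le U^\sigma(p_j)=D-p_j.$$
By (4), $|c_j|e^{p_j}\le2p_je^D$. Since $\tau e^D=k$, for $0\le y\le1$ we obtain
$$\Big|\Theta(y)-\sum_iF(y-x_i)\Big|\le2\Sigma k.\tag{5}$$

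**Size of the signal.** For $s>\beta$, the function $g(s,\cdot)$ increases on $[0,\beta]$. Also $g(s,q)\le3q/\beta$ for $q\le b\le\beta/2$. Consequently
$$U^S(s)\ge\int_{p_{n+1}}^\beta g(s,q)\,d\sigma(q)\ge U^\sigma(s)-\frac3\beta\int_{q<b}q\,d\sigma(q)\ge U^\sigma(s)-b.$$
The integral of $w$ over any interval of length at most $2D^{-2}$ is at most $\beta\arccos(1-2D^{-2})\le\pi$. Since $\Lambda>\pi$, it follows that $\varepsilon'>0$ and $\Lambda(\varepsilon')\ge\Lambda-\pi$. For $C$ large, Lemmas 3 and 4 now give
$$F(t)\ge\frac{\beta\,e^{\Lambda-\pi-b}}{e(2\Sigma+1)}>12\Sigma k\qquad(t\ge\varepsilon').$$

**Worst-case error.** If every $x_i\ge y$, then (5) and Lemma 4 give $\Theta(y)\le6\Sigma k$. If some $x_i\le y-\varepsilon'$, they give $\Theta(y)>12\Sigma k-6\Sigma k$. The bisection therefore maintains
$$y_--\varepsilon'<d[m]\le y_+.$$
At the end this interval has length at most $\varepsilon'+D^{-2}<\varepsilon$, and the algorithm returns its midpoint. ∎

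### 3.2 Worst-Case Error of an Arbitrary Norm Method

This section proves Theorem 1(b), so we assume $e^\Lambda\le kD^{-C}$. Since $\log k<D$ and $w$ is increasing,
$$1\le D-\Lambda=\int_0^aw\le aD.$$
Thus $a\ge1/D$.

We will show that, at any $\ell$ exponents, one term of depth $a$ can be imitated by rearranging terms of depth at least $1$. We will then place these terms inside a convolution so that the other indices reveal nothing more.

#### 3.2.1 Selecting the Informative Exponents

**Lemma 5.** *Every compact set $P\subset[b,\infty)$ contains a finite set $S\subset[b,D]$ with $|S|=O(D\log D)$ such that*
$$U^{S\setminus\{p\}}(p)\le D-p\quad(p\in S),\tag{6}$$
$$U^S(p)\ge D-p\quad(p\in P).\tag{7}$$

*Proof.* Over finite sets $S\subset P$, minimize the energy
$$\sum_{\{p,q\}\subset S,\ p\neq q}g(p,q)-\sum_{p\in S}(D-p).$$
A set that violates (6) is improved by deleting a point. A set that satisfies (6) lies in $[b,D]$. It has $O(D)$ points in each interval $[x,2x]$, because $g\ge\log3$ there, and so it has size $O(D\log D)$. A minimizer therefore exists, by compactness and lower semicontinuity. It satisfies (6). It also satisfies (7), since otherwise adding a point would improve it. ∎

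#### 3.2.2 Comparison with the Ellipse

The next lemma shows that no placement of the exponents is appreciably better than $\sigma$.

**Lemma 6.** *Suppose $S\subset[b,D]$ satisfies (6) and $|S|\le\ell$. Then there is an $s$, larger than every point of $S$, such that*
$$as\ge D-\Lambda,\qquad s\varepsilon+U^S(s)\le\Lambda+O(\log D).$$

*Proof.* If $S$ is empty, take $s=s_*$. Otherwise let $\beta_1=\max S$.

Suppose first that $a(\beta_1+1)\ge D-\Lambda$, and take $s=\beta_1+1$. By (6) and monotonicity of $g$, we have $U^S(s)\le D-\beta_1+\log(2\beta_1+1)$. Hence
$$s\varepsilon+U^S(s)\le D-as+1+\log(2D+1),$$
which suffices.

In the remaining case take $s=s_*$. Lemma 3 gives $as\ge D-\Lambda$, and hence $s>\beta_1+1$. It is now enough to prove
$$U^S(s)\le U^\sigma(s)+O(\log D).\tag{8}$$
If $\beta_1\le\alpha$, this holds because $g(s,\cdot)$ increases on $[0,s)$ and $|S|\le\ell$. So assume $\beta_1>\alpha$.

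*A dual measure.* Put
$$H(\zeta)=\sqrt{\frac{\zeta-\alpha^2}{\zeta-\beta_1^2}},\qquad f(\zeta)=\frac{2s}{s^2-\zeta}\Big(1-\frac{H(\zeta)}{H(s^2)}\Big).$$
The singularity at $s^2$ is removable. Rule (3) produces the positive measure
$$d\nu(q)=\frac{2s}{\pi(s^2-q^2)}\sqrt{\frac{q^2-\alpha^2}{\beta_1^2-q^2}}\sqrt{\frac{s^2-\beta_1^2}{s^2-\alpha^2}}\;dq\quad\text{on }[\alpha,\beta_1].$$
It also shows that $\Delta(p)=g(s,p)-U^\nu(p)$ satisfies
$$\Delta(0)=0,\qquad\Delta'(p)=\frac{2s}{s^2-p^2}\,\frac{\operatorname{Re}H(p^2+i0)}{H(s^2)}\qquad(0\le p<s).$$
Thus $\Delta$ is nondecreasing on $[0,s)$, and it equals a constant $\lambda\ge0$ on $[\alpha,\beta_1]$. Recall that $S\subset[0,\beta_1]$ and that $\sigma$ is supported in $[\alpha,s)$. By symmetry of $g$,
$$U^S(s)\le\int U^S\,d\nu+\lambda\ell,\qquad U^\sigma(s)\ge\int U^\sigma\,d\nu+\lambda\ell.\tag{9}$$

We need two bounds on $\nu$. First, $\Delta'(0)\ge0$ says that $\int q^{-1}d\nu\le1/s$, so $\nu$ has mass at most $1$. Second, since $s>\beta_1+1$ and $\beta_1\ge b$, its density is at most
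$$\frac{2s}{\pi\sqrt{s^2-\beta_1^2}\sqrt{\beta_1^2-q^2}}=O\big((\beta_1-q)^{-1/2}\big).$$

*The potential between points of $S$.* Let $p'<p''$ be consecutive points of $S$. The function $U^{S\setminus\{p',p''\}}$ is convex on $[p',p'']$. By (6) it is at most $D-p$ at both ends, and hence throughout. The same argument applies on $[0,\min S]$, omitting only $\min S$, since potentials vanish at $0$. Restoring the omitted terms gives
$$U^S(p)\le D-p+2\log\frac{2D}{\operatorname{dist}(p,S)}\qquad(0\le p\le\beta_1).\tag{10}$$
The density bound gives $\int\operatorname{dist}(p,S)^{-1/4}d\nu=O(|S|D^{1/4})\le D^3$, because (6) forces $|S|=O(D\log D)$. Moreover $\log(1/x)\le12\log D+4D^{-3}x^{-1/4}$ for all $x>0$. The last term of (10) therefore has $\nu$-integral $O(\log D)$.

Finally, $D-p\le U^\sigma(p)$ on the support of $\nu$, by Lemma 3. So $\int U^Sd\nu\le\int U^\sigma d\nu+O(\log D)$, and (9) gives (8). ∎

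#### 3.2.3 Imitating a Large Term by Small Ones

Write $\hat\gamma(p)=\int e^{-px}\gamma(x)\,dx$.

**Lemma 7.** *Let $P\subset[b,\infty)$ be compact, and suppose that either $|P|\le\ell$ or $\ell\ge D^2$. Then there is a real $\gamma\in L^2(1,\infty)$ with*
$$\|\gamma\|_2\le D^{O(1)}e^\Lambda,\qquad|e^{-pa}-\hat\gamma(p)|\le D^{O(1)}e^{\Lambda-D}\quad(p\in P).$$

*Proof.* Take $S=\{p_1,\dots,p_n\}$ from Lemma 5. In both cases $n\le\ell$. Take $s$ from Lemma 6, and put $E=e^{s\varepsilon+U^S(s)}\le D^{O(1)}e^\Lambda$.

We interpolate $e^{p\varepsilon}$ on $S$ in the Takenaka–Malmquist basis. Let $\mu_j$ and $Q_j$ be the objects of Section 2.3 for the set $\{p_1,\dots,p_j\}$, with $\mu_0=\delta_0$ and $Q_0=1$. Define
$$B_j(p)=\prod_{i\le j}\frac{p-p_i}{p+p_i},\qquad r_j(p)=\int_{[0,\varepsilon]}e^{p(\varepsilon-t)}\,d\mu_j(t).$$
As a function of $\varepsilon$, the quantity $r_j(p)$ has Laplace transform $Q_j(z)/(z-p)$. Multiply the identity
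$$\frac1{z-p}=\frac{2p_j}{p+p_j}\cdot\frac1{z-p_j}+\frac{p-p_j}{p+p_j}\cdot\frac{z+p_j}{z-p_j}\cdot\frac1{z-p}$$
by $Q_{j-1}(z)$, invert the transform, and iterate over $j$. The result is
$$e^{p\varepsilon}=\sum_{j=1}^n2p_j\,r_{j-1}(p_j)\,\frac{B_{j-1}(p)}{p+p_j}+B_n(p)\,r_n(p).\tag{11}$$
For $p\le s$ we have $0\le r_j(p)\le e^{s\varepsilon}Q_j(s)\le E$.

Since $|B_{j-1}|=1$ on the imaginary axis, Plancherel's theorem shows that $B_{j-1}(p)/(p+p_j)$ is the Laplace transform of a function on $(0,\infty)$ of norm $(2p_j)^{-1/2}$. Multiplying (11) by $e^{-p}$ shifts these functions to $(1,\infty)$. This gives
$$e^{-pa}=\hat\gamma(p)+e^{-p}B_n(p)r_n(p),\qquad\|\gamma\|_2\le n\sqrt{2D}\,E.$$

If $p\in P$ and $p\le s$, then (7) bounds the remainder by $e^{-p-U^S(p)}E\le e^{-D}E$. If $p>s$, then $r_n(p)\le e^{p\varepsilon}Q_n(p)=e^{p\varepsilon}/B_n(p)$. In that case the remainder is at most $e^{-pa}\le e^{-sa}\le e^{\Lambda-D}$. ∎

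#### 3.2.4 From Densities to Vectors

The density $\gamma$ has both signs, whereas each entry of a vector has weight exactly $1$. We realize $\gamma$ by moving entries. This is a problem of equal-weight quadrature (see Kane, 2015), and the classical construction of polynomials with all zeros on the unit circle gives what we need.

**Lemma 8.** *Let $J$ be a compact interval, let $n_0\ge1$, and put $N=2n_0+1$. There are points $x_1^0,\dots,x_N^0\in J$ with the following property. For every real signed measure $\eta$ on $J$ with mass $0$ and total variation at most $1/(2n_0)$, there are $x_1,\dots,x_N\in J$ such that*
$$\sum_if(x_i)-\sum_if(x_i^0)=\int f\,d\eta$$
*for all polynomials $f$ of degree at most $n_0$.*

*Proof.* Take $J=[-1,1]$, and let $m_j=\int T_j\,d\eta$, where $T_j$ is the Chebyshev polynomial. Let $\psi$ be the Taylor polynomial of degree $n_0$ of $\exp(-\sum_{j=1}^{n_0}m_jz^j/j)$. Its nonconstant coefficients have absolute sum at most $e^{1/2}-1<1$, so $\psi$ has no zero in the closed unit disc.

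The function $z^N\psi(1/z)/\psi(z)$ has modulus $1$ on the circle and modulus less than $1$ inside. Hence the palindromic polynomial $\psi(z)+z^N\psi(1/z)$ has all its $N$ zeros $\zeta_i$ on the circle. It agrees with $\psi$ through degree $n_0$. Comparing logarithms gives $\sum_i\zeta_i^{-j}=m_j$ for $1\le j\le n_0$.

Thus $x_i=\operatorname{Re}\zeta_i$ satisfies $\sum_iT_j(x_i)=m_j$ for these $j$. Let the $x_i^0$ be the points obtained from $\eta=0$. Constant polynomials are matched because both lists have $N$ points. ∎

#### 3.2.5 From Vectors to Convolutions

Fix
$$X=1+4D/b,\qquad J=[1,X],\qquad n_0=\lceil D^4\rceil.$$
Let $V\subset L^2(J)$ be the space of real polynomials of degree at most $n_0$. By Taylor's theorem,
$$\text{for }b\le p\le4D^2,\ \ e^{-px}\text{ is within }e^{-4D}\text{ of an element of }V,\text{ uniformly on }J.\tag{12}$$

The next lemma builds inputs for which a whole query carries only one number of information.

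**Lemma 9.** *There are vectors $Z_p^0$ and $W_p$ for $p\ge b$, and an index $m_0$, with the following properties. We have $0\le W_p\le D^3$, and $W_p=0$ for $p>4D^2$. For every $\xi\in\{0,1\}$ and every $\gamma\in V$ with $\|\gamma\|_2\le kD^{-13}$, there are valid inputs $L,R$ such that $d[m_0]=1-\xi\varepsilon$ and*
$$\big\|L^p*R^p-Z_p^0-(\xi e^{-pa}+\hat\gamma(p))\,W_p\big\|_\infty\le\tau/2\qquad\text{for all }p\ge b.$$

*Proof.* Let $A=\lfloor kD^{-8}\rfloor$, which is large because $k\ge D^C$. The measure
$$\eta=\frac1A\Big(\gamma(x)\,dx-\big(\textstyle\int_J\gamma\big)\delta_X\Big)$$
has mass $0$ and total variation at most $2\sqrt X\|\gamma\|_2/A=O(D^{-9/2})$. So Lemma 8 applies to it.

Form a vector $v$ of length $h=NA+1\le4kD^{-4}$. Its first entry is $v_0=\xi e^{-a}$, and the others are $A$ copies of each $e^{-x_i}$. By (12) and the bound $e^{-bX}\le e^{-4D}$,
$$\sum_jv_j^p=z(p)+\xi e^{-pa}+\hat\gamma(p)+O(e^{-3D})\qquad(b\le p\le4D^2).\tag{13}$$
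Here $z(p)=A\sum_ie^{-px_i^0}$ does not depend on $\xi$ or $\gamma$.

We now repeat $v$ periodically under a Gaussian envelope. Let $\omega=hD^2$, $G(i)=e^{-i^2/\omega^2}$ and $I=\lfloor\omega D\rfloor$. Define
$$R[i]=G(i),\qquad L[i]=v_{i\bmod h}\,G(i)\qquad(|i|\le I),$$
set $L[I+1]=1$, and set all other entries to zero. Both vectors have maximum $1$. Since $2I+2\le k$, they can be shifted and padded to length $k$.

Let $m_0$ be the index $0$ before shifting. The entry $L[I+1]$ does not contribute there. Hence $M[m_0]=e^{-a}$ if $\xi=1$, and $M[m_0]\le e^{-1}$ if $\xi=0$.

The contribution of $L[I+1]$ to $L^p*R^p$ is independent of $\xi$ and $\gamma$, and we include it in $Z_p^0$. For $p>4D^2$, the other terms sum to at most $ke^{-pa}\le e^{-3D}$, because $a\ge1/D$.

For $p\le4D^2$, removing the truncation of the Gaussians changes the sum of the other terms by $O(ke^{-bD^2})$. Poisson summation gives, for each residue $j$,
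$$\sum_{i\equiv j\ (\mathrm{mod}\ h)}G(i)^pG(m-i)^p=W_p[m]\big(1+O(e^{-D^2})\big),\qquad W_p[m]=D^2\sqrt{\frac\pi{2p}}\;e^{-pm^2/2\omega^2}.$$
Indeed, the $r$-th Fourier mode has relative size $e^{-\pi^2r^2D^4/2p}\le e^{-r^2D^2}$.

Multiply by $v_j^p$, sum over $j$, apply (13), and include $z(p)W_p$ in $Z^0_p$. The total error is at most $e^{-2D}\le\tau/2$. ∎

#### 3.2.6 Adaptive and Randomized Methods

On the inputs of Lemma 9, the adversary may answer a query at $p$ with $Z_p^0+yW_p$, for any scalar $y$ such that
$$|y-\xi e^{-pa}-\hat\gamma(p)|\le\tfrac12\tau D^{-3}.\tag{14}$$
Queries with $p>4D^2$ then carry no information, and we discard them. It remains to show that the scalars $y$ do not reveal $\xi$.

Let $P\subset[b,4D^2]$ satisfy the hypothesis of Lemma 7. Restrict the function given by that lemma to $J$, and project it orthogonally onto $V$. By (12) and the Cauchy–Schwarz inequality, these two steps change its transform on $P$ by at most $e^{-2D}$. For $C$ large we obtain $\gamma_P\in V$ with
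$$\|\gamma_P\|_2\le kD^{-20},\qquad|e^{-pa}-\hat\gamma_P(p)|\le\tau D^{-20}\quad(p\in P).\tag{15}$$

**The case $\ell\ge D^2$.** Take $P=[b,4D^2]$. The answer $y=e^{-pa}$ satisfies (14) both for $(\xi,\gamma)=(1,0)$ and for $(\xi,\gamma)=(0,\gamma_P)$. No number of queries can distinguish these two inputs. This also settles $\ell=\infty$, since the hypothesis for $\ell=\infty$ implies the hypothesis for $\ell=\lceil D^2\rceil$.

**The case $\ell<D^2$.** Choose $\xi$ uniformly. Independently, let $\gamma$ be $kD^{-16}$ times a standard Gaussian vector in $V$. Answer the $i$-th query using
$$y_i=\xi e^{-p_ia}+\hat\gamma(p_i)+\tau D^{-5}\chi_i,$$
where the $\chi_i$ are independent standard normal variables. We have $\dim V\le2D^4$. By Markov's inequality, with probability $1-O(D^{-2})$ the bound $\|\gamma\|_2\le kD^{-13}$ holds and every answer satisfies (14).

Fix the random seed of the algorithm, and extend the algorithm arbitrarily to illegal answers, still with at most $\ell$ queries. For a fixed list $P$ of exponents, the vector of answers is
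$$\xi\,\mathbf e_P+\mathbf A_P\Gamma.$$
Here $\mathbf e_P=(e^{-pa})_{p\in P}$, the matrix $\mathbf A_P$ has full row rank, and the standard Gaussian vector $\Gamma$ collects the normalized coordinates of $\gamma$ and the $\chi_i$. By (15), $\mathbf e_P=\mathbf A_P\Gamma_P$ for some $\Gamma_P$ with $|\Gamma_P|^2\le D^{-8}+\ell D^{-30}$. Hence
$$\mathbf e_P^{\mathsf T}(\mathbf A_P\mathbf A_P^{\mathsf T})^{-1}\mathbf e_P\le2D^{-8}\tag{16}$$
for every list $P$ of at most $\ell$ exponents.

In an adaptive run, the earlier answers determine $p_1,\dots,p_i$. Given those answers and $\xi$, the law of $y_i$ is the same Gaussian as for the fixed list $p_1,\dots,p_i$. Its variance, and the difference between its means for $\xi=1$ and $\xi=0$, depend only on that list. The squared mean differences divided by the variances sum to the left side of (16).

By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is therefore at most $D^{-8}$. Pinsker's inequality bounds the probability of guessing $\xi$ by $\frac12+O(D^{-4})$. A method that succeeded with probability $2/3$ on every input against every legal adversary would succeed here with probability $\frac23-O(D^{-2})$. This contradiction proves Theorem 1(b). ∎

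### 3.3 Comparison of Small, Intermediate and Large Budgets

We now prove Corollary 2. The function $w(t)\sqrt{1-t}$ is decreasing, so $\Lambda(\varepsilon)/\sqrt\varepsilon$ is nondecreasing. For fixed $\eta\in(0,1)$, it follows that
$$\Lambda((1+\eta)\varepsilon_0)\ge\sqrt{1+\eta}\,\log k,\qquad\Lambda((1-\eta)\varepsilon_0)\le\sqrt{1-\eta}\,\log k.$$
The first inequality is needed only when $(1+\eta)\varepsilon_0<1$, since any resolution above $1$ is trivial. As $\log D=o(\log k)$, Theorem 1 places the optimal resolution between $(1-\eta)\varepsilon_0$ and $(1+\eta)\varepsilon_0$.

To evaluate $\varepsilon_0$, write $w(t)^2=\beta^2+(\beta^2-\alpha^2)t^2/(1-t^2)$. Integration gives
$$0\le\Lambda(\varepsilon)-\sqrt{(\beta^2-\alpha^2)(2\varepsilon-\varepsilon^2)}\le D\varepsilon.\tag{17}$$
Also $\Lambda(\varepsilon)\ge D\varepsilon$, because $w$ is increasing. Thus $D\varepsilon_0\le\log k$.

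**Small budgets.** By (2), $\ell\ge\beta\kappa'^2/4$, so $\beta^2-\alpha^2\le4\ell D$. Then (17) gives $\log k\le D\varepsilon_0+\sqrt{8\ell\log k}$. That is,
$$\theta\Big(1-\sqrt{8\ell/\log k}\Big)\le\varepsilon_0\le\theta.$$

**Intermediate budgets.** If $\ell=o(D)$, then $\kappa'\to0$, and (2) gives $\beta^2-\alpha^2\sim4\ell D$. If also $\log k=o(\ell)$, then $\varepsilon_0\to0$ and $D\varepsilon_0=o(\sqrt{\ell D\varepsilon_0})$. So (17) gives $\log k\sim\sqrt{8\ell D\varepsilon_0}$.

**Large budgets.** If $\ell/D\to\infty$, then $\kappa\to0$, and $w(t)\sim(2D/\pi)(1-t^2)^{-1/2}$ uniformly in $t$. Hence $\theta\sim\frac2\pi\arccos(1-\varepsilon_0)$, which gives $\varepsilon_0\sim1-\cos(\pi\theta/2)$. ∎

### 3.4 Accuracy of the Null Space Projection

At fixed precision $\tau$, no norm method has a nontrivial error bound independent of $k$. Indeed, for fixed $\rho$ and $\varepsilon<1$ we have $\Lambda\le\frac2\pi D\arccos(1-\varepsilon)$, while $\log k=D-O(1)$. So Theorem 1(b) applies for all large $k$, whatever the budget. The worst-case absolute error in $M$ is then at least $(\rho^{1-\varepsilon}-\rho)/2$. Suitable choices of $\rho$ and $\varepsilon$ make this arbitrarily close to the trivial value $1/2$.

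The conjecture of Pfeuffer and Serang fails even with exact norms. Let $v$ be a nonnegative vector with maximum $1$ and power sums $s_j=\sum_iv_i^j$. Their projection estimates the maximum by the larger root $t$ of
$$(s_1s_3-s_2^2)\,x^2+(s_2s_3-s_1s_4)\,x+(s_2s_4-s_3^2).$$
They conjecture that $t>0.7$ at every length, and their $O(k\log k)$ runtime at fixed accuracy relies on this.

Let $v$ consist of one entry $1$, forty-eight entries $\frac12$ and thirty-two entries $\frac14$. Then
$$(s_1,s_2,s_3,s_4)=\left(33,\ 15,\ \tfrac{15}2,\ \tfrac{33}8\right).$$
The polynomial is $\frac98(20x^2-21x+5)$, and its larger root is
$$t=\frac{21+\sqrt{41}}{40}=0.685\ldots<0.7.$$

## 4 Discussion

The ellipse describes the best design as well as its accuracy. With a small budget the ellipse is nearly flat, and the exponents crowd just below $D$. As the budget grows, the focus moves toward the center and the exponents spread downward. The largest exponent also falls, from $D$ to $2D/\pi$. This happens because neighboring exponents enlarge one another's weights in (4), and smaller exponents leave room for those weights.

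### 4.1 Single Vectors and Partition Functions

Theorem 1 also holds for estimating the maximum of one vector in $[0,1]^k$ from $\ell$ power sums with absolute error $\tau$. Algorithm 1 treats each index separately, and in the lower bound (13) takes the place of Lemma 9. Equivalently, consider a system with at most $k$ nonnegative energy levels, counted with multiplicity. The theorem gives the best $\ell$ temperatures at which to evaluate its partition function, to absolute error $\tau$, in order to locate the lowest level within a fixed range.

### 4.2 Scope of the Model

The lower bound concerns worst-case errors of size $\tau$ and methods that see only the convolutions $L^p*R^p$ for real $p\ge1$. It does not cover methods that round or reweight the inputs, use complex exponents, or evaluate some outputs directly, as the affine correction of Pfeuffer and Serang does. It is therefore not a lower bound on the time complexity of max-convolution.

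We have not optimized the $O(\log D)$ term, and we report no experiments. At double precision that term may be comparable to $\log k$, so the leading constants in Corollary 2 should be read as asymptotic statements.
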